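# CAPS: Minimax Learning of Markov Persuasion with Continuous Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Federated Learning (OFL), a server can pair rewards with selective disclosure of the upload costs it observes. Learning to do so is difficult when costs are real numbers with an unknown distribution, because optimal disclosure may use a continuum of signals and clients react to the true meaning of each one. Existing guarantees for Markov persuasion assume finitely many hidden conditions or a parametric prior, and binning the costs gives regret $T^{2/3}$. We propose CAPS, a capacity priced signaling method that is minimax optimal up to logarithmic factors. We first determine the sample complexity of persuasion when the sender's payoff is an $\alpha$-Hölder function, $1\le\alpha\le2$, of $d$ posterior moments. For arbitrary bounded priors, an $\varepsilon$-optimal signaling rule takes $\widetilde\Theta(\varepsilon^{-2/\alpha-(d-1)/2})$ samples. We then show that Markov participation control is governed by two moments. The larger of payment regret and constraint violation has minimax order $\widetilde\Theta(T^{\max\{1/2,(4-\alpha)/(4+\alpha)\}})$. Thus the optimal rate for Lipschitz responses is $T^{3/5}$, and $\sqrt T$ is attainable exactly when $\alpha\ge4/3$.

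## 1 Introduction

An OFL server often knows more about a client's upload cost than the client does. What it discloses affects participation, and participation affects later network states. MOVE (Anonymous, 2027) formulates this interaction as Markov persuasion with payments and proves $\widetilde O(\sqrt{mT})$ regret and constraint violation for $m$ possible costs. It leaves continuous spaces open. Real costs, such as delay and energy, are continuous. Their distribution cannot in general be learned in total variation, so the server must find a good signaling rule without such an estimate.

Earlier research approaches this question from three directions. First, online persuasion learns finite or parametric priors (Zu et al., 2021; Wu et al., 2022; Bacchiocchi et al., 2025). Second, sample based persuasion allows general priors but limits the number of actions, the benchmark class, or the menu size (Dughmi & Xu, 2016; Tang et al., 2025; Balcan et al., 2026). Third, moment persuasion allows continuous states and responses but takes the prior as known (Rayo & Segal, 2010; Dworczak & Kolotilin, 2024). To our knowledge, the minimax cost of learning this last model was unknown, even without dynamics.

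Determining that cost involves three challenges. *(i) Many signals.* Each additional signal improves the approximation and adds a posterior to estimate. Binning $d$ moments to accuracy $\varepsilon$ costs $\varepsilon^{-d-2}$ samples. *(ii) Overfitted signals.* A rule fitted to data can induce different posteriors under the true prior. *(iii) Changing objectives.* The value of participation depends on unknown transitions and on constraints across episodes.

CAPS addresses these challenges by charging each signal for its *capacity*, which is its largest sending probability times the squared radius of the region it pools. Our contributions are:

- We prove that every moment persuasion problem with a Lipschitz payoff has a nearly optimal rule of total capacity $\widetilde O(\varepsilon^{-(d-1)/2})$.
- We learn an equally good rule in one pass and prove a matching sample lower bound for every $d\ge1$ and $\alpha\in[1,2]$. Under approximate obedience, the Lipschitz upper bound extends to receivers with arbitrary action sets.
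- We determine the minimax exponent for Markov participation control with continuous costs, unknown transitions, and both of MOVE's long run constraints.

## 2 Related Work

**Learning in Persuasion.** MOVE is the closest model, and we use its objective and constraints. Its clients adopt a prior published by the server, whereas ours use the true prior. Rounding costs to width $h$ in its bound gives $\sqrt{mT/h}+Th$, which is of order $T^{2/3}$ at best. Agrawal et al. (2023) learned demand under a known prior. Table 1 lists the nearest guarantees for unknown priors.

Table 1: Representative guarantees, omitting logarithms.

| Work | Nonparametric prior | Controlled transitions | Guarantee |
|---|---|---|---|
| Zu et al. (2021) | ✗ | ✗ | $\sqrt T$ regret |
| Wu et al. (2022); MOVE | ✗ | ✓ | $\sqrt T$ regret |
| Dughmi & Xu (2016) | ✓ | ✗ | Samples polynomial in the number of actions |
| Tang et al. (2025) | ✓ | ✗ | $\varepsilon^{-4}\log\lvert\mathcal H\rvert$ samples against a class $\mathcal H$ |
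| Balcan et al. (2026) | ✓ | ✗ | $\varepsilon^{-3}$ samples for scalar screening |
| CAPS | ✓ | ✓ | Tight sample and regret exponents |

**Moment Persuasion and Tools.** Convex price functions certify optimal disclosure (Dworczak & Martini, 2019; Dworczak & Kolotilin, 2024). We smooth this dual by entropy, as in entropic weak transport (Carlier et al., 2025). Our lower bound perturbs Dworczak and Kolotilin's quadratic certificate for the Rayo–Segal model. Lemma 1 applies the convex approximation method of Dudley (1974) and Bronshtein & Ivanov (1975) to slices. Algorithm 1 borrows multiplicative purchases from online covering (Alon et al., 2003) and running means from calibeating (Foster & Hart, 2023). Algorithm 2 follows optimistic primal-dual planning (Efroni et al., 2020).

## 3 OFL Participation Control

### 3.1 System Model

There are $T$ episodes with at most $N$ arrivals each. The finite public state space $\mathcal X$ has $N$ layers. An episode begins at $x_0$, advances one layer per arrival, and ends at $x_\dagger$.

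(i) The server commits to a mechanism $\pi_t=(\gamma_t,\rho_t)$, consisting of a reward in $[\underline\gamma,\overline\gamma]\subseteq[0,1]$ and a signaling rule for each state. (ii) At state $x$, it observes $(\tau,\kappa)\sim\lambda(\cdot\mid x)$, where $\tau\in[m]$ is the network condition and $\kappa\in[0,1]$ is the cost. (iii) It sends $S\sim\rho_{t,x}(\cdot\mid\tau,\kappa)$. (iv) The client participates, $a=1$, with probability $p(\gamma_t,\mathbb E[\kappa\mid x,S])$ and is then paid $\gamma_t$. (v) The server observes $a$ and the next state $x'\sim P(\cdot\mid x,\tau,a)$.

The response $p$ is known. The laws $\lambda$ and $P$ are unknown and arbitrary. MOVE's environment is the case where $\kappa$ is a function of $\tau$.

### 3.2 Problem Formulation

Let $q^\pi(x)$ be the probability of visiting $x$. Let $A(\pi)$ and $J(\pi)$ be the expected numbers of arrivals and participants. With the no disclosure response $p_0(x,\gamma):=p(\gamma,\mathbb E[\kappa\mid x])$, the payment and Bayes benefit residual are

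$$C(\pi):=\gamma J(\pi),\qquad B(\pi):=C(\pi)-\gamma\sum_xq^\pi(x)p_0(x,\gamma).$$

The benchmark is

$$\mathbf{P1}:\quad C^*:=\inf_\pi C(\pi)\quad\text{s.t.}\quad J(\pi)\ge q_{\min}A(\pi),\quad B(\pi)\le0.$$

As in MOVE, we assume $p_0(x,\overline\gamma)\ge q_{\min}$ for all $x$, so **P1** is feasible. Performance is measured by

$$R_T:=\sum_tC(\pi_t)-TC^*,\quad V_T^{\rm P}:=\Big[\sum_t(q_{\min}A-J)(\pi_t)\Big]_+,\quad V_T^{\rm B}:=\Big[\sum_tB(\pi_t)\Big]_+.$$

## 4 Framework for Learning Markov Persuasion

This section reduces planning at one state to moment persuasion, solves that problem from samples, and builds the online algorithm. The symbols $\lesssim$ and $O$ hide constants depending only on $d$ and the constant $L_p$ below. Tildes also hide logarithms.

### 4.1 Moment Persuasion Formulation

Let $I=[0,1]^d$ and $\alpha\in[1,2]$. The class $\mathcal U_\alpha$ consists of the 1-Lipschitz functions $u:I\to[-1,1]$ with a known vector field $u'$, $|u'|\le1$, such that

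$$|u(y)-u(z)-u'(z)\cdot(y-z)|\le|y-z|^\alpha.\tag{1}$$

For $\alpha=1$, taking $u'=0$ shows that Eq. (1) adds no restriction.

**Assumption 1.** *For some $L_p\ge1$, the response $p$ is $L_p$-Lipschitz in each argument and $p(\gamma,\cdot)/L_p\in\mathcal U_\alpha$ for every $\gamma$.*

The case $\alpha=1$ is MOVE's assumption. Logistic responses satisfy it with $\alpha=2$. For $Y\sim F$ on $I$, moment persuasion is the problem

$$\mathbf{P2}:\quad U^*:=\sup_\rho U(\rho),\qquad U(\rho):=\mathbb E\,u(\mathbb E[Y\mid S]),$$

where $\rho$ ranges over all signaling kernels. To see its role, suppose participation under condition $i$ is worth $2v_i-1$ to the server, including its effect on later states. Since $a$ and $\tau$ are independent given $S$,

$$\mathbb E[(2v_\tau-1)a]=\mathbb E\,u_\gamma\big(\mathbb E[(v_\tau,\kappa)\mid S]\big),\qquad u_\gamma(y):=(2y_1-1)p(\gamma,y_2).\tag{2}$$

Here $u_\gamma/K_1\in\mathcal U_\alpha$ for a constant $K_1$. Planning at one state is therefore **P2** with $d=2$.

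### 4.2 Signaling Design

Fix a sample size $n\ge2$ and a $1/n$-net $Z\subset I$ with $|Z|\le(dn)^d$. A *pool* $j=(z_j,r_j)$ has a center in $Z$ and a radius $r_j\ge1/n$ of the form $2^{-i}\sqrt d$ with integer $i\ge0$. Let $\mathcal J$ be the set of pools.

**Definition 1.** *A pooling rule sends $j$ with probability $\rho_j(y)$, where $\rho_j(y)=0$ if $|y-z_j|>r_j$, and reveals $y$ with the remaining probability. Its announcement $\widehat Y$ is $z_j$ or $y$, respectively. Its capacity and miscalibration are*

$$\operatorname{cap}(\rho):=\sum_jr_j^2\|\rho_j\|_\infty,\qquad\operatorname{mis}(\rho):=\mathbb E\big|\mathbb E[Y\mid S]-\widehat Y\big|^2.$$

The following geometric estimate controls capacity regardless of the number of signals.

**Lemma 1.** *Let $\ell_z$ be finitely many affine functions with slopes of norm at most one, let $\eta\in(0,1]$, and put $\sigma_z:=e^{\ell_z/\eta}/\sum_{z'}e^{\ell_{z'}/\eta}$ on $I$. If $D_z$ is the diameter of $\{\sigma_z\ge\|\sigma_z\|_\infty/e\}$, then*

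$$\sum_zD_z\|\sigma_z\|_\infty\lesssim\eta^{-(d-1)/2}.$$

The dimension drops by one because a signal with large diameter meets many coordinate slices. Entropic smoothing of **P2** produces rules of exactly this form.

**Lemma 2.** *For every $F$, $u\in\mathcal U_\alpha$, and $\eta\in[1/n,1]$, some pooling rule $\rho^*$ has announcements within $1/n$ of its posterior means and satisfies*

$$\mathbb E\,u(\widehat Y)\ge U^*-O(\eta\log n),\qquad\operatorname{cap}(\rho^*)\lesssim\eta^{-(d-1)/2}\log n.$$

### 4.3 Learning Signals from Samples

The rule $\rho^*$ depends on the unknown prior. Algorithm 1 competes with it by increasing capacity only where the sample shows a gain. For a sufficiently large constant $K$, set

$$\varepsilon_n:=n^{-\frac{2\alpha}{4+\alpha(d-1)}},\quad\beta:=\varepsilon_n^{1-2/\alpha},\quad\Lambda:=\log(2n/\delta),\quad H:=K^2\beta\Lambda.$$

Each pool keeps a mass $W_j$, a mean offset $\mu_j$, and a cap $c_j$. Its gain and score are

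$$\begin{aligned}g_j(y)&:=u(z_j)+u'(z_j)\cdot(y-z_j)-u(y)-\varepsilon_n,\\ \psi_j(y)&:=\mathbf 1\{|y-z_j|\le r_j\}\Big[g_j(y)+K\beta\big(|\mu_j|^2-2\mu_j\cdot(y-z_j)\big)\Big].\end{aligned}$$

**Algorithm 1: Capacity Priced Signaling**

Input: $u$, $\delta$, and independent samples $Y_1,\dots,Y_n\sim F$.

1. Initialize $W_j=0$, $\mu_j=0$, and $c_j=1/|\mathcal J|$. Repeat steps 2–4 for $t=1,\dots,n$.
2. Define $\rho^t(y)$ by visiting pools with positive scores in decreasing order of $\psi_j(y)$. Give each the smaller of $c_j$ and the remaining probability. Let $\theta_t(y)$ be the score at which the total reaches one, or zero if it never does.
3. Set $c_j\leftarrow c_j\big(1+[\psi_j(Y_t)-\theta_t(Y_t)]_+/(Hr_j^2)\big)$.
4. Add $\rho_j^t(Y_t)$ to $W_j$. Update $\mu_j$ to the mean of $Y_i-z_j$ over $i\le t$, with weights $\rho^i_j(Y_i)$. Keep $\mu_j=0$ while $W_j=0$.
5. Return $\bar\rho:=\frac1n\sum_t\rho^t$ and $\widehat U:=\frac1n\sum_t[u(Y_t)+\theta_t(Y_t)]$.

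Under $\bar\rho$, the client sees the pool but not the index $t$. The algorithm uses $\widetilde O(n^{d+1})$ arithmetic operations and evaluations of $u,u'$.

**Lemma 3.** *For every $F$ and $u\in\mathcal U_\alpha$:*

(i) *If $\delta=1/n$, then $\mathbb E[U^*-U(\bar\rho)]\lesssim\varepsilon_n\log^3n$.*

(ii) *With probability at least $1-2\delta$,*

$$U^*-U(\bar\rho)+\beta\operatorname{mis}(\bar\rho)+|\widehat U-U^*|\lesssim\Lambda(\log n)^2\max\{\varepsilon_n,n^{-1/2}\}.$$

### 4.4 Online Learning for Markov Persuasion

Let $\Gamma$ be a $1/T$-grid of rewards, $\mathsf N_t$ the visit counts before episode $t$, and $\widehat P_t$ the empirical transition kernel, with arbitrary unvisited rows. For $\varsigma:=\min\{1/2,2\alpha/(4+\alpha)\}$ and a large constant $K'$, define

$$\begin{aligned}\operatorname{err}_t(x)&:=\min\big\{2,\ K'm\log^3(4T|\mathcal X|/\delta)\,(1+\mathsf N_t(x))^{-\varsigma}\big\},\\ \Delta_t(x,i,a)&:=\min\big\{2,\ K'\sqrt{|\mathcal X|\log(4Tm|\mathcal X|/\delta)/(1+\mathsf N_t(x,i,a))}\big\}.\end{aligned}$$

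Let $\widehat p_t(x,\gamma)$ be the response at the empirical mean cost plus $\operatorname{err}_t(x)/2$, capped at one. It equals one at unvisited states.

**Lemma 4.** *There is a procedure* PLAN, *making at most one call to Algorithm 1, such that with probability at least $1-\delta/2$, for all $t,x,i,a$ and $\gamma\in\Gamma$:*

(i) *$\|(P-\widehat P_t)(\cdot\mid x,i,a)\|_1\le\Delta_t(x,i,a)$ and $0\le(\widehat p_t-p_0)(x,\gamma)\le\operatorname{err}_t(x)$.*

(ii) *For every $Q:[m]\times\{0,1\}\to[-N,N]$, the procedure returns a rule $\rho$ and $V\in[-N,N]$ with*

$$V\le\inf_{\rho'}\mathbb E_{\rho'}Q(\tau,a),\qquad\mathbb E_\rho Q(\tau,a)\le V+N\operatorname{err}_t(x).$$

Write $\mathbf l_t(x,\gamma,a):=\big(\gamma a,\ q_{\min}-a,\ \gamma(a-\widehat p_t(x,\gamma))\big)$ and $\iota:=4N^2L_p/T$.

**Algorithm 2: CAPS for OFL**

Initialize $\nu_1=(1/3,1/3,1/3)$. In episode $t$:

1. For each $\gamma\in\Gamma$, work backward from $V(x_\dagger)=0$. Obtain $(\rho_x,V(x))$ by applying PLAN to
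$$Q(i,a):=\operatorname{clip}_{[-N,N]}\big[\nu_t\cdot\mathbf l_t(x,\gamma,a)+\widehat P_tV(x,i,a)-N\Delta_t(x,i,a)\big].$$
2. Execute the mechanism with the smallest $V(x_0)$, and call this value $V_t$.
3. Set $\underline C_t:=\operatorname{clip}_{[0,N]}[(V_t-\iota)/\nu_{t,1}]$. Let $G_t$ be the observed episode total of $\mathbf l_t$, minus $(\underline C_t,0,0)$.
4. Set $\nu_{t+1,k}\propto\nu_{t,k}\exp\big(G_{t,k}/(2N\sqrt T)\big)$ and update the counts.

The number of operations is polynomial in $T,N,m$, and $|\mathcal X|$.

## 5 Theoretical Analysis

We first state the sample complexity of **P2** and then the online rate for **P1**.

### 5.1 Sample Complexity Guarantee

**Theorem 1.** *For all $d\ge1$, $\alpha\in[1,2]$, and $n\ge2$,*

$$\varepsilon_n\ \lesssim\ \sup_{u\in\mathcal U_\alpha}\ \inf_{\widehat\rho}\ \sup_F\ \mathbb E[U^*-U(\widehat\rho)]\ \lesssim\ \varepsilon_n\log^3n,$$

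*where $\widehat\rho$ ranges over all signaling rules computed from $u$ and $n$ samples. For $\alpha=2$, the lower bound holds for a fixed polynomial $u$, which is a multiple of $y_1y_2$ when $d=2$.*

The sample complexity is therefore $\widetilde\Theta(\varepsilon^{-2/\alpha}\cdot\varepsilon^{-(d-1)/2})$. The first factor is the cost of calibrating one wide pool, and the second is the number of wide pools that may be needed. Smoothness beyond two derivatives does not improve the exponent. In particular, the Rayo–Segal model has minimax loss $\widetilde\Theta(n^{-2/3})$.

Continuity can be dropped if the receiver follows approximately calibrated announcements.

**Corollary 1.** *For any measurable $u:I\to[0,1]$, a learner with $2n$ samples can construct announcements $\widehat Y$ such that, with probability at least $1-\delta$,*

$$\max\Big\{U^*-\mathbb Eu(\widehat Y),\ \mathbb E\big|\mathbb E[Y\mid\widehat Y]-\widehat Y\big|\Big\}\le\widetilde O\big(n^{-2/(d+3)}\big).$$

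Suppose the receiver's utility is affine and 1-Lipschitz in $Y$, and the sender recommends a best response to $\widehat Y$. Any deviation then gains at most twice this bound, regardless of the number of actions.

### 5.2 Online Learning Guarantee

**Theorem 2.** *Let $\varrho:=\max\{1/2,(4-\alpha)/(4+\alpha)\}$.*

(i) *Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\max\{R_T,V_T^{\rm P},V_T^{\rm B}\}\le\widetilde O\big(N^2|\mathcal X|\,m\,T^{\varrho}\big).$$

(ii) *For every $T$ and every algorithm, some instance with $N=m=|\mathcal X|=2$, an absolute constant $L_p$, and a response nonincreasing in cost has*

$$\mathbb E\max\{R_T,V_T^{\rm P}\}\gtrsim T^{\varrho}.$$

For Lipschitz responses, $\varrho=3/5$, and the lower bound holds even when $P$ is known. The increase over $\sqrt T$ comes from combining continuous costs with transitions that depend on the hidden condition. If $m=1$, Eq. (2) has only one varying moment, and the same proof gives exponent $1/2$ for every $\alpha$.

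## 6 Conclusion

CAPS learns disclosure by pricing the capacity of each signal. A slicing argument shows that little capacity is needed, which gives the optimal sample exponent for moment persuasion in every dimension and the optimal regret exponent for Markov participation control.

**Limitations.** The response is known, and constants depend on $d$. We do not claim optimal dependence on $N,m,|\mathcal X|$ or on logarithms. For $d\ge2$ and $\alpha<2$, the payoff used in the lower bound depends on the sample size.

## A Appendix

### A.1 Proof of Lemma 1

Put $M:=\eta\log\sum_ze^{\ell_z/\eta}$, so $\sigma_z=e^{(\ell_z-M)/\eta}$. Fix a slice $\{y\in I:y_k=t\}$ and identify it with $[0,1]^{d-1}$. Take a $\sqrt\eta$-net $\mathcal W$ of $[-1,2]^{d-1}$ with $|\mathcal W|\lesssim\eta^{-(d-1)/2}$. For $w\in\mathcal W$, let $y_w$ minimize $M(y)+|y-w|^2/2$ on the slice.

Fix $z$ and a point $y$ of the slice. Let $b$ be the slope of $\ell_z$ within the slice, and choose $w$ with $|w-y-b|\le\sqrt\eta$. For $v=y_w-y$, the definition of $y_w$ gives

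$$\eta\log\frac{\sigma_z(y)}{\sigma_z(y_w)}=M(y_w)-M(y)-b\cdot v\le(w-y-b)\cdot v-\frac{|v|^2}2\le\frac\eta2.$$

Since $\sum_z\sigma_z=1$,

$$\sum_z\max_{y_k=t}\sigma_z(y)\le\sqrt e\sum_w\sum_z\sigma_z(y_w)=\sqrt e\,|\mathcal W|.\tag{3}$$

The set $\{\sigma_z\ge\|\sigma_z\|_\infty/e\}$ is convex because $\sigma_z$ is log-concave. Its coordinate projections are therefore intervals, and their lengths sum to at least $D_z$. For $t$ in the $k$th projection, $\max_{y_k=t}\sigma_z\ge\|\sigma_z\|_\infty/e$. Integrating Eq. (3) over $t\in[0,1]$ and summing over $k$ proves the lemma. □

### A.2 Proof of Lemma 2

For $z\in Z$, put $\ell_z(y):=u(z)+b_z\cdot(y-z)$, and define $M,\sigma_z$ as above. By compactness, we may choose slopes $|b_z|\le1$ that minimize $\mathbb EM(Y)$.

Consider any rule with posterior mean $\bar Y$, and let $z(\bar Y)$ be a nearest net point. Then

$$\mathbb EM(Y)\ge\mathbb E\ell_{z(\bar Y)}(Y)=\mathbb E\ell_{z(\bar Y)}(\bar Y)\ge\mathbb Eu(\bar Y)-2/n.$$

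The gradient of $\mathbb EM$ in $b_z$ is $\mathbb E[\sigma_z(Y)(Y-z)]$. By optimality over the unit ball, its inner product with $b_z$ equals minus its norm. Also, $M-\sum_z\sigma_z\ell_z$ is $\eta$ times the entropy of $\sigma$, hence at most $\eta\log|Z|$. Thus

$$\sum_z\Big(u(z)\,\mathbb E\sigma_z(Y)-\big|\mathbb E[\sigma_z(Y)(Y-z)]\big|\Big)\ge U^*-O(\eta\log n).\tag{4}$$

Let $L:=\log(n|Z|)+1$. Replace $\sigma_z$ by $\sigma_z':=\sigma_z\mathbf 1\{\sigma_z\ge e^{-L}\}$ and reveal $Y$ with the removed probability, which is at most $1/n$. The left side of Eq. (4) changes by $O(1/n)$. Discard signals of probability zero, and let $\bar z$ be the posterior mean under $\sigma'_z$. Since $u(\bar z)\ge u(z)-|\bar z-z|$, the new rule has value at least $U^*-O(\eta\log n)$.

The set $\{\sigma_z\ge e^{-L}\}$ is convex and contains $\bar z$. Shrinking it by a factor $L$ toward a maximizer of $\sigma_z$ places it inside $\{\sigma_z\ge\|\sigma_z\|_\infty/e\}$, by log-concavity. Its diameter is therefore at most $LD_z$. Moreover, $D_z\ge\eta/2\ge1/(2n)$ because $\log\sigma_z$ is $2/\eta$-Lipschitz.

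Assign this signal to the pool centered at a net point nearest $\bar z$, with the smallest admissible radius at least $\min\{\sqrt d,LD_z+1/n\}$. This radius satisfies $r^2\le\sqrt d\,r\lesssim LD_z$. Merge signals assigned to the same pool to obtain $\rho^*$. Each posterior mean remains within $1/n$ of its center, and the announced value is within $1/n$ of the value before merging. Finally, Lemma 1 gives

$$\operatorname{cap}(\rho^*)\lesssim L\sum_zD_z\|\sigma_z\|_\infty\lesssim\eta^{-(d-1)/2}\log n.\qquad\square$$

### A.3 Proof of Lemma 3

Let $\mathbb E_t$ condition on $Y_1,\dots,Y_{t-1}$. Inside sums over $t$, functions are evaluated at $Y_t$ using the current pool statistics. Outside these sums, $W_j,\mu_j,c_j$ denote final values.

We use the following form of Freedman's inequality (Beygelzimer et al., 2011). If $X_t$ is adapted, $|X_t|\le b$, and $0<\chi\le1/(2b)$, then with probability at least $1-\delta'$,

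$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\chi\sum_t\mathbb E_tX_t^2+\frac{\log(2/\delta')}\chi.\tag{5}$$

**Caps.** For $r\ge0$, we have $r^\alpha\le\varepsilon_n+\beta r^2$. Hence $g_j(y)\le\beta|y-z_j|^2$. Since $|\mu_j|\le r_j$ at all times, $\psi_j\le4K\beta r_j^2\le Hr_j^2$. A cap therefore at most doubles in one step. It grows only when $\psi_j>\theta_t$, in which case the pool receives its entire cap as probability. Consequently, all caps stay in $[1/|\mathcal J|,2]$.

The greedy assignment satisfies $\sum_j\rho_j^t\psi_j=\theta_t+\sum_jc_j[\psi_j-\theta_t]_+$ for the current caps. Summing the cap updates gives

$$\sum_{t,j}\rho_j^t\psi_j\ge\sum_t\theta_t+H\sum_jr_j^2c_j-dH.\tag{6}$$

Multiplying the updates and using $x\le2\log(1+x)$ on $[0,1]$ gives

$$\sum_t[\psi_j-\theta_t]_+\le2Hr_j^2\log(2|\mathcal J|).\tag{7}$$

**Empirical offsets.** Adding weight $\rho>0$ at offset $v$ increases $W|\mu|^2$ by

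$$\rho(2\mu\cdot v-|\mu|^2)+\frac{\rho^2}{W+\rho}|v-\mu|^2.$$

For pool $j$, the last terms sum to at most $4r_j^2\int_0^{nc_j}\min\{1,c_j/w\}\,dw\le8r_j^2c_j\Lambda$. Combining this identity with Eq. (6) yields

$$\sum_{t,j}\rho_j^tg_j\ge\sum_t\theta_t-dH+K\beta\sum_j\Big(W_j|\mu_j|^2+(K-8)\Lambda r_j^2c_j\Big).\tag{8}$$

**True offsets.** Define $\bar W_j:=\sum_t\mathbb E_t\rho_j^t$ and $\bar W_j\bar\mu_j:=\sum_t\mathbb E_t[\rho_j^t\,(Y_t-z_j)]$. Under $\bar\rho$, pool $j$ has probability $\bar W_j/n$ and posterior mean $z_j+\bar\mu_j$. We claim that, with probability at least $1-\delta/2$, all pools satisfy

$$\bar W_j|\bar\mu_j|^2\le K_0\big(W_j|\mu_j|^2+\Lambda r_j^2c_j\big),\tag{9}$$

where $K_0$ depends only on $d$.

Fix $j$ and a power of two $\bar c\in[1/|\mathcal J|,2]$. Apply Eq. (5) to $\rho_j^t$ and to each coordinate of $\rho_j^t\,(Y_t-z_j)/r_j$, setting these variables to zero once the cap exceeds $\bar c$. They are bounded by $\bar c$, and their conditional second moments sum to at most $\bar c\bar W_j$. Use $\chi=2^{-i}/\bar c$ for $1\le i\le\lceil\log_2n\rceil$, and take a union bound over all choices. For the value $\bar c\in[c_j,2c_j)$, every deviation is then $O(2^{-i}\bar W_j+2^ic_j\Lambda)$.

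If $\bar W_j\le c_j\Lambda$, Eq. (9) follows from $|\bar\mu_j|\le r_j$. Otherwise, since $\bar W_j\le nc_j$, we can choose $i$ to make the deviations $O(\sqrt{c_j\Lambda\bar W_j})$. Then

$$W_j\lesssim\bar W_j,\qquad\bar W_j|\bar\mu_j|\le W_j|\mu_j|+O\Big(r_j\sqrt{c_j\Lambda\bar W_j}\Big).$$

Squaring the second inequality and dividing by $\bar W_j$ proves Eq. (9).

By Eq. (1), $u(z_j+\bar\mu_j)\ge u(z_j)+u'(z_j)\cdot\bar\mu_j-\varepsilon_n-\beta|\bar\mu_j|^2$. Therefore

$$n\big[U(\bar\rho)-\beta\operatorname{mis}(\bar\rho)\big]\ge\sum_t\mathbb E_t\Big[u+\sum_j\rho_j^tg_j\Big]-2\beta\sum_j\bar W_j|\bar\mu_j|^2.$$

Choose $K\ge\max\{9,2K_0\}$. Eqs. (8) and (9) now give

$$U(\bar\rho)-\beta\operatorname{mis}(\bar\rho)\ge\widehat U-(\mathcal M_n+dH)/n,\tag{10}$$

where $\mathcal M_n$ is the martingale formed by centering $u+\sum_j\rho_j^tg_j$. Its increments are $O(1)$.

**Comparison with the optimum.** Take $\rho^*$ from Lemma 2 with $\eta=\varepsilon_n$. Since $\theta_t\ge0$,

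$$\sum_j\rho_j^*\psi_j\le\theta_t+\sum_j\|\rho_j^*\|_\infty[\psi_j-\theta_t]_+.$$

Let $X_t:=\sum_j\rho_j^*\big(|\mu_j|^2-2\mu_j\cdot(Y_t-z_j)\big)$, using the offsets before step $t$. Eq. (7) gives

$$n\widehat U\ge\sum_t\Big[u+\sum_j\rho_j^*g_j\Big]+K\beta\sum_tX_t-2H\log(2|\mathcal J|)\operatorname{cap}(\rho^*).$$

The bracketed terms are independent and bounded, with mean at least $U^*-O(\varepsilon_n\log n)$ by Lemma 2. For $D_t:=\sum_j\rho_j^*|\mu_j|^2$, Cauchy–Schwarz and the calibration of $\rho^*$ give

$$|X_t|\le3d,\qquad X_t^2\le10dD_t,\qquad\mathbb E_tX_t\ge\mathbb E_tD_t-2\sqrt d/n.$$

Eq. (5) with $\chi=1/(10d)$ shows that $\sum_tX_t\ge-O(\Lambda)$ with probability at least $1-\delta/2$. Because $\beta\varepsilon_n^{-(d-1)/2}/n=\varepsilon_n$, we obtain

$$\widehat U\ge U^*-O(\varepsilon_n\Lambda\log^2n)-\mathcal M_n'/n,\tag{11}$$

where $\mathcal M'_n$ is another centered martingale with increments $O(1)$.

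For part (i), combine Eqs. (10) and (11) and take expectations. Both martingales have mean zero, and the failure event contributes $O(1/n)$. For part (ii), Azuma's inequality bounds both martingales by $O(\sqrt{n\Lambda})$ with probability at least $1-\delta$. The claim then follows from Eqs. (10), (11), and $U(\bar\rho)\le U^*$. □

### A.4 Proof of Lemma 4

Successive observations at a state, or at a transition row, are independent draws from its law. Hoeffding's inequality and a union bound over sign vectors bound the $L_1$ error of a $k$-category empirical distribution by $O(\sqrt{(k+\log(1/\delta'))/n})$. Apply this bound to transitions and conditions, and apply Hoeffding's inequality to mean costs. A union bound over states, rows, and counts, with total failure probability $\delta/4$, proves part (i).

If $\operatorname{err}_t(x)=2$, PLAN returns full disclosure and $V=-N$. Otherwise, let $v_i$ be $\frac12+\frac{Q(i,0)-Q(i,1)}{4N}$ rounded to a multiple of $1/T$. Eq. (2) gives, for every rule,

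$$\mathbb E_\rho Q=\mathbb EQ(\tau,0)-2NK_1U(\rho)+O(N/T),$$

where $U$ uses the payoff $u_\gamma/K_1$ and $Y=(v_\tau,\kappa)$. Rules depending only on $Y$ suffice, since $U$ depends only on the law of $(Y,S)$.

PLAN runs Algorithm 1 on the observations at $x$ with confidence parameter $\delta/(8|\mathcal X|(T+1)^{m+2})$. Lemma 3(ii) then holds for all $x,n,\gamma,v$ with probability at least $1-\delta/4$. For large $K'$, the quantity

$$\widehat{\mathbb E}Q(\tau,0)-2NK_1\widehat U$$

and the returned rule's expected loss are both within $N\operatorname{err}_t(x)/4$ of the infimum. PLAN subtracts $N\operatorname{err}_t(x)/2$ from this quantity and clips the result to $[-N,N]$. This value of $V$ satisfies part (ii). □

### A.5 Proof of Theorem 1

Lemma 3(i) is the upper bound. We prove the lower bound first for $d\ge2$, using Assouad's method.

**Construction.** For a large integer $k_0$, put $h:=1/(32k_0)$ and $\zeta:=h^{2/\alpha}/1000$. Take the $k=(2k_0)^{d-1}$ sites

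$$w\in\big(h\mathbb Z\cap[7/32,9/32)\big)^{d-1},$$

and match them into adjacent pairs along the first coordinate. The state is $Y=(v,z,w_2,\dots,w_{d-1})$, where $v\in\{1/8,3/8\}$ and $z=2w_1-v\in[1/16,7/16]$.

Let $\vartheta_w:=4w_1-1/2\in[3/8,5/8]$. For signs $\xi_w$ that are opposite within each pair, define

$$F_\xi(w,v=3/8)=\frac{\vartheta_w+\zeta\xi_w}k,\qquad F_\xi(w,v=1/8)=\frac{1-\vartheta_w}k.$$

The subscript $0$ refers to $\xi=0$. The density $f_\xi:=dF_\xi/dF_0$ lies within $1\pm3\zeta$, so posteriors under $F_\xi$ and $F_0$ have density ratio within $1\pm10^{-3}$. Put

$$\omega(z):=\frac1{200}\Big|\frac h\pi\sin\frac{\pi z}h\Big|^\alpha,\qquad u(Y):=v\big(2z-\omega(z)\big)+2\sum_{i\ge2}w_i^2.$$

We have $\omega(z)\asymp\operatorname{dist}(z,h\mathbb Z)^\alpha$. Scaling shows that a constant multiple of $u$ belongs to $\mathcal U_\alpha$, uniformly in $h$. With bars denoting posterior means, completing the square gives

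$$\begin{aligned}U(\rho)&=2\mathbb E_\xi|w|^2-\mathbb E_\xi\ell_\xi(S),\\ \ell_\xi(s)&:=2\mathbb E_\xi\big[|w-\bar w|^2\mid s\big]+2(\bar z-\bar w_1)^2+\bar v\,\omega(\bar z).\end{aligned}\tag{12}$$

A sender who knows $\xi$ can report the site, except that it reports mass $\zeta/k$ of $(w,3/8)$ as the partner site whenever $\xi_w=1$. For report $w$, we then have $\bar v=w_1$, $|\bar w_1-w_1|\le\zeta h$, and $|\bar z-w_1|\le2\zeta h$. The posterior variance of the site is at most $\zeta h^2$. Thus $\ell_\xi\lesssim h^3$ for this rule, and every rule satisfies

$$U^*-U(\rho)\ge\mathbb E_\xi\ell_\xi(S)-O(h^3).\tag{13}$$

**One signal.** Call $s$ *focused on $w$* if $\mathbb P_0(w\mid s)\ge0.999$ and $\mathbb P_0(v=3/8\mid s)\in[1/4,3/4]$. If the first condition fails for every site, the variance term in Eq. (12) is $\gtrsim h^2$. If the second fails, then $|\bar z-\bar w_1|=|\bar v-\bar w_1|\ge1/64$. Hence unfocused signals have $\ell_\xi(s)\gtrsim h^2$ for every $\xi$.

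Let $\xi^i$ flip pair $i$. For $X=z$ or $X=z-w_1$, Bayes' rule gives

$$\bar X_\xi-\bar X_{\xi^i}=\frac{\mathbb E_0\big[(f_\xi-f_{\xi^i})(X-\bar X_{\xi^i})\mid s\big]}{\mathbb E_0[f_\xi\mid s]}.$$

The density difference vanishes except on the pair's two atoms with $v=3/8$, where its magnitude lies in $[3\zeta,6\zeta]$. Therefore

$$|\bar X_\xi-\bar X_{\xi^i}|\le7\zeta\,\mathbb P_0(\text{pair }i\mid s).\tag{14}$$

Suppose $s$ is focused on a site $w$ in pair $i$. The atom $(w,3/8)$ has posterior mass at least $0.249$, and on it

$$|X-\bar X_{\xi^i}|\ge(3/8-\bar v)-2|w_1-\bar w_1|\ge1/20.$$

The partner atom has mass at most $0.001$. It follows that

$$\zeta/40\le|\bar X_\xi-\bar X_{\xi^i}|\le7\zeta\le h/2.$$

For $X=z$, one of the two means is consequently at least $\zeta/80$ from $h\mathbb Z$. Since $\zeta^\alpha\gtrsim h^2$, we have shown that

$$\ell_\xi(s)+\ell_{\xi^i}(s)\gtrsim h^2\quad\text{unless $s$ is focused outside pair $i$}.\tag{15}$$

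When $\alpha=2$, taking $X=z-w_1$ proves Eq. (15) from the squared term alone. We may then set $\omega=0$, which gives the fixed polynomial in the theorem.

**Averaging.** Suppose the laws of the learner's data under $\xi$ and $\xi^i$ always have total variation distance at most $1/2$. Define

$$\begin{aligned}L_i(\rho,\xi)&:=\mathbb E_0\big[\mathbf 1\{w\in\text{pair }i\}\,\ell_\xi(S)\big],\\ m_i(\rho)&:=\mathbb P_0\big(w\in\text{pair }i,\ S\text{ is not focused outside pair }i\big).\end{aligned}$$

Then $m_i\le2/k$, $\sum_im_i\ge0.999$, and $\mathbb E_\xi\ell_\xi(S)\ge\frac12\sum_iL_i(\rho,\xi)$. Integrating Eq. (15) against the common part of the two data laws gives

$$\mathbb E_\xi L_i(\widehat\rho,\xi)+\mathbb E_{\xi^i}L_i(\widehat\rho,\xi^i)\gtrsim h^2\big(\mathbb E_\xi m_i(\widehat\rho)-1/k\big).$$

Sum over the $k/2$ pairs and average over uniform signs. For small $h$, Eq. (13) yields

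$$\operatorname{avg}_\xi\,\mathbb E_\xi[U^*-U(\widehat\rho)]\gtrsim h^2.\tag{16}$$

The relative entropy between the two laws of $n$ samples is $O(n\zeta^2/k)=O(nh^{4/\alpha+d-1})$. Choose $k_0=\lceil K_2\varepsilon_n^{-1/2}\rceil$ for a large constant $K_2$. Pinsker's inequality gives the required total variation bound, and $h^2\asymp\varepsilon_n$.

**Dimension one.** Take a constant multiple of $u(y)=-|y(y-1/2)|^\alpha$, and Bernoulli priors with means $1/4$ and $1/4+\zeta$, where $\zeta=1/(100\sqrt n)$. Both have $U^*=0$, attained by the posteriors $0$ and $1/2$.

Fix a rule. If $\mathbb E|\bar Y(\bar Y-1/2)|\ge1/64$ under the first prior, its loss is $\gtrsim1$. Otherwise, $\bar Y\in[3/8,5/8]$ with probability at least $1/8$, because $\mathbb E\bar Y=1/4$ and $y\le8|y(y-1/2)|$ outside that interval. Changing the prior multiplies posterior odds by $1+\Theta(\zeta)$, so it moves each of these posteriors by $\Theta(\zeta)$. The two losses therefore sum to $\gtrsim\zeta^\alpha$. The sample laws have total variation distance at most $1/2$, so one expected loss is $\gtrsim n^{-\alpha/2}=\varepsilon_n$. □

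### A.6 Proof of Corollary 1

For $\vartheta\in\{0,1/n,\dots,1\}$, define $u_\vartheta(y):=\sup_z[\vartheta u(z)-|y-z|]$. Then $u_\vartheta\in\mathcal U_1$ and $u_\vartheta\ge\vartheta u$. Using a fine grid, choose a map $\chi_\vartheta$ with finite range that attains the supremum within $1/n$.

Run Algorithm 1 for each $u_\vartheta$ with $\alpha=1$. Replace its announcement $Y'$ by $\widehat Y=\chi_\vartheta(Y')$, and put $A_\vartheta:=\mathbb Eu(\widehat Y)$ and $D_\vartheta:=\mathbb E|Y'-\widehat Y|$. Here $\beta=1/\varepsilon_n$. Lemma 3(ii) and a union bound therefore give a known $\epsilon=\widetilde O(n^{-2/(d+3)})$ such that every run satisfies

$$\operatorname{mis}\le\epsilon^2,\qquad\vartheta(A_\vartheta-U^*)-D_\vartheta\ge-3\epsilon.$$

By the minimax theorem, one mixture of the runs satisfies $\vartheta(A-U^*)-D\ge-4\epsilon$ for all $\vartheta\in[0,1]$. This mixture has $D\le4\epsilon$ and $A\ge U^*-4\epsilon$.

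Use $n$ fresh samples to estimate every $A_\vartheta$ and $D_\vartheta$ within $\epsilon$. Choose the mixture that maximizes estimated $A$ subject to estimated $D\le5\epsilon$. It has $A\ge U^*-6\epsilon$ and $D\le6\epsilon$. Its calibration error, conditional on the run and the original signal, is at most $7\epsilon$. By Jensen's inequality, conditioning only on $\widehat Y$ cannot increase this error. □

### A.7 Proof of Theorem 2

**Upper bound.** Work on the event of Lemma 4. Backward induction shows that $V(x)$ is at most the expected remaining total of $\nu_t\cdot\mathbf l_t$ under every signaling policy with the given reward. Indeed, subtracting $N\Delta_t$ covers the transition error, and PLAN returns a lower bound. True values lie in $[-N,N]$, so lower clipping preserves this inequality and upper clipping is inactive.

Rounding a feasible mechanism's reward to $\Gamma$ changes each action probability by at most $L_p/T$. Coupling the episodes shows that each of $C$, $q_{\min}A-J$, and $B$ changes by at most $\iota$. Since $\widehat p_t\ge p_0$, we obtain $V_t\le\nu_{t,1}C^*+\iota$. Hence

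$$\underline C_t\le C^*,\qquad V_t\le\nu_{t,1}\underline C_t+\iota.\tag{17}$$

Let $b_t\le6N^2$ be the sum of $N\operatorname{err}_t(x)+2N\Delta_t(x,\tau,a)$ over the arrivals of episode $t$. Lemma 4 gives

$$V(x)\ge\mathbb E_{\rho_{t,x}}\big[\nu_t\cdot\mathbf l_t+PV-2N\Delta_t\big]-N\operatorname{err}_t(x).$$

Unrolling this inequality and using Eq. (17) yields $\nu_t\cdot\mathbb E_tG_t\le\mathbb E_tb_t+\iota$, where $\mathbb E_t$ conditions on earlier episodes.

The exponential weights update guarantees $\max_k\sum_tG_{t,k}\le\sum_t\nu_t\cdot G_t+O(N\sqrt T)$. The coordinates of $\mathbb E_tG_t$ are at least $C(\pi_t)-C^*$, $(q_{\min}A-J)(\pi_t)$, and $B(\pi_t)-\mathbb E_tb_t$, respectively. Apply Azuma's inequality to $G_t$, $\nu_t\cdot G_t$, and $b_t$, with total failure probability $\delta/2$. This gives

$$\max\{R_T,V_T^{\rm P},V_T^{\rm B}\}\le2\sum_tb_t+\widetilde O(N^2\sqrt T).$$

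Each state is visited at most once per episode. Summing over successive counts, and using Cauchy–Schwarz over the $2m|\mathcal X|$ transition rows, gives

$$\sum_tb_t\le\widetilde O\big(N|\mathcal X|mT^{1-\varsigma}+N|\mathcal X|\sqrt{mNT}\big).$$

Since $1-\varsigma=\varrho$, part (i) follows.

**Lower bound from disclosure.** Use the construction in Appendix A.5 with $d=2$ and $n=T$. Fix a smooth $\phi_0$ on $[0,1]$ with slope at least $1/100$, with $\phi_0(z)=2z$ on $[0,7/16]$, and with $\phi_0(1)=1$. Set

$$\underline\gamma=\overline\gamma=1,\qquad q_{\min}=0.45,\qquad p(\gamma,\bar\kappa)=(\phi_0-\omega)(1-\bar\kappa).$$

The function $\omega$ is $1/100$-Lipschitz and vanishes at $0$, $1/4$, and $1$. Thus $p$ is a nonincreasing response with values in $[0,1]$, and it satisfies Assumption 1.

At $x_0$, let $\tau$ encode $v$ and let $\kappa=1-z$. After participation, the episode ends with probability $v$. In all other cases it moves to $x_1$. There, $\kappa=0$ with probability $1/4$ and $\kappa=1$ otherwise. Mixing full disclosure with no disclosure achieves every participation probability in $[1/4,1/2]$ at $x_1$.

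The termination probability at $x_0$ is exactly $U(\rho_{x_0})\le3/8$, so $A=2-U$. Every rule has participation probability $j_0=1/2+O(h)$ at $x_0$. Thus $p_0\ge q_{\min}$ at both states. Moreover, $J=q_{\min}A$ is attained by choosing

$$j_1=q_{\min}-\frac{j_0-q_{\min}}{1-U}\in[1/4,1/2]$$

at $x_1$. This mechanism also has $B\le0$, because $p_0\ge q_{\min}$. Hence $C^*\le q_{\min}(2-U^*)$, and every algorithm satisfies

$$R_T+V_T^{\rm P}\ge q_{\min}\sum_t\big[U^*-U(\rho_{t,x_0})\big].\tag{18}$$

Client actions carry additional information about the prior. At $x_0$, their probabilities lie in $[1/10,7/8]$. By Eq. (14), flipping pair $i$ adds relative entropy $O(\zeta^2\,\mathbb P_0(\text{pair }i\mid s)^2)$ per action, whose expectation is $O(\zeta^2/k)$. The hidden draw at $x_0$ contributes the same order, and all other observations have identical conditional laws. The entire history therefore has relative entropy $O(T\zeta^2/k)$.

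For large $K_2$, Eq. (16) now applies to the rule used in every episode. Averaging Eq. (18) over $\xi$ gives an instance with

$$\mathbb E\max\{R_T,V_T^{\rm P}\}\gtrsim T\varepsilon_T=T^{(4-\alpha)/(4+\alpha)}.$$

**Lower bound from transitions.** Keep $x_1$ unchanged, set $\omega=0$, and fix $\kappa=3/4$ at $x_0$. Let the episode continue to $x_1$ with probability $\vartheta\in\{1/2,\ 1/2+1/(10\sqrt T)\}$, regardless of the action. Then $C^*=q_{\min}(1+\vartheta)$.

Let $\bar j$ be the average participation probability of the rules chosen for $x_1$. It is the same function of the history in both instances, and

$$\max\{R_T,V_T^{\rm P}\}=T\vartheta\,\big|\bar j-q_{\min}+0.05/\vartheta\big|.$$

The two values of $0.05/\vartheta$ differ by $\Theta(T^{-1/2})$, while Pinsker's inequality bounds the total variation distance between the histories by $1/2$. One instance therefore has $\mathbb E\max\{R_T,V_T^{\rm P}\}\gtrsim\sqrt T$. The two constructions together prove part (ii). □
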